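\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{thm}[definition]{Theorem}
\newtheorem{coro}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\veps}{\varepsilon}
\newcommand{\condL}{\underline{L}}
\newcommand{\spr}{\operatorname{spr}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\defect}{\operatorname{def}}

\begin{document}
\title[Indecomposable mixable losses]{Indecomposable Mixable Losses and the Limits of Weight Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A proper loss is $1$-mixable exactly when it is a summand of the log loss. For two outcomes these summands can be split without end, and mixability amounts to a bound on a scalar weight. We show that both facts fail for $n\geq3$ outcomes, and determine by how much. First, the log loss is the sum of two indecomposable strictly proper losses, and a typical $1$-mixable loss is one of two such summands. Their loss surfaces can be of class $C^{1,\alpha}$ for every $\alpha<1$, but not of class $C^{1,1}$. Second, write the log loss in any way as a mixture of proper losses. To approximate all $1$-mixable losses within $\veps$ by reweighting this mixture, one needs weights as large as $\exp(c\,\veps^{-(n-1)/2})$. This is optimal up to the value of $c$, and it holds already for smooth losses whose curvature is close to that of the log loss. The first argument also shows that a Euclidean ball of dimension at least three is the Minkowski sum of two indecomposable convex bodies.
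\end{abstract}

\maketitle

\section{Introduction}

In \emph{prediction with expert advice}, a learner repeatedly forecasts one of $n$ outcomes after hearing $k$ experts, and all forecasts are charged according to a loss function $\ell$. If $\ell$ is \emph{$\eta$-mixable}, Vovk's aggregating algorithm keeps the total loss of the learner within $\eta^{-1}\ln k$ of that of the best expert at all times~\cite{Vov98}. One would therefore like a simple description of all mixable losses.

\subsection{Summands and weights of mixable loss functions}

Building on~\cite{vERW12,Vov15}, Cabrera Pacheco and Williamson~\cite{CPW23} gave a geometric description. A sufficiently smooth proper loss $\ell$ is $\eta$-mixable precisely when the superprediction set of $\eta\ell$ slides freely inside that of the log loss. Equivalently, up to an additive constant,
\[
\ell_{\log}=\eta\ell+\ell^*
\]
for another proper loss $\ell^*$.

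For two outcomes the description can be made much more concrete. Every binary proper loss is a mixture of cost-weighted misclassification losses. The density $w_\ell$ of the mixture is called the \emph{weight} of $\ell$, and the best $\eta$ is $\inf w_{\log}/w_\ell$. So the log loss is made of fixed elementary pieces, and the $1$-mixable losses are obtained by keeping a fraction of each piece. It is left open in~\cite[Section~2.3]{CPW23} whether weights can be used for more outcomes. We prove that they cannot play this role, whichever pieces one chooses.

\begin{thm}[Informal statement]
Let $n\geq3$.
\begin{enumerate}[(1)]
\item The log loss is the sum of two strictly proper losses, neither of which can be split any further. A typical $1$-mixable loss is one of the two terms of such a sum.
\item Every test of mixability by weights, even if it may change the Bayes risk by $\veps$, misses the mixability constant of some smooth loss by a factor $\exp(c\,\veps^{-(n-1)/2})$. Up to the value of $c$, this is what one achieves by listing all $1$-mixable losses to accuracy $\veps$.
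\end{enumerate}
\end{thm}

\subsection{Description of results and structure of the article}

Section~\ref{sec-binary} recalls the binary case. The new results, all for $n\geq3$, are as follows.
\begin{enumerate}
\item In Section~\ref{sec-indec} we construct indecomposable mixable losses and find the regularity threshold for their loss surfaces (Theorem~\ref{thm-indec}). As a consequence, a typical $1$-mixable loss has no weight at all (Corollary~\ref{coro-noweight}).
\item In Section~\ref{sec-weights} we prove matching bounds for approximate weights (Theorem~\ref{thm-weights}). The lower bound uses only $C^\infty$ losses whose curvature is within a prescribed factor, as close to $1$ as we like, of that of the log loss. It also bounds the number of losses needed to compare two predictors (Corollary~\ref{coro-list}).
\item In Section~\ref{sec-convex} we show that a typical body of constant width is indecomposable (Theorem~\ref{thm-ball}).
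\end{enumerate}
The standard facts that we use are collected in Appendix~\ref{appendix}.

\subsection{Setup}

Let $\Delta^n$ be the set of probability vectors in $\R^n$, and put $d=n-1$. We identify $p\in\Delta^n$ with $x=(p_1,\dots,p_d)$. Then $\interior(\Delta^n)$ becomes an open simplex $\Omega\subset\R^d$, whose vertices are the unit vectors $v_1,\dots,v_d$ and $v_n=0$. Its barycentre is denoted by $u$, and $\|\cdot\|$ is the supremum norm on $\overline\Omega$.

A loss $\ell\colon\interior(\Delta^n)\to\R^n_{\geq0}$ is \emph{proper} if $\la\ell(p),p\ra\leq\la\ell(q),p\ra$ for all $p,q$, and \emph{strictly proper} if equality forces $p=q$. Its image is the \emph{loss surface}. Its \emph{Bayes risk} $\condL(p)=\inf_q\la\ell(q),p\ra$ is concave and continuous on $\Delta^n$ \cite[Theorem~10.2]{Roc70}. We work with the convex function $F=-\condL$ on $\overline\Omega$, and call it the \emph{potential} of $\ell$. Writing $F^*$ for the convex conjugate, a proper loss has the form
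\begin{equation}\label{eq-savage}
\ell(p)=\big(F^*(y)-y_1,\dots,F^*(y)-y_d,\,F^*(y)\big),\qquad y\in\partial F(x).
\end{equation}
It is strictly proper if and only if $F$ is strictly convex on $\Omega$.

We call $\ell$ and $F$ \emph{fair} if $F$ vanishes at the vertices. This can always be arranged by subtracting a constant vector from $\ell$. Every fair convex $F\in C(\overline\Omega)$ is the potential of a proper loss, given by~\eqref{eq-savage}. The log loss $\lambda(p)=\ell_{\log}(p)=(-\ln p_1,\dots,-\ln p_n)$ has potential $\Lambda=\sum_ip_i\ln p_i$, and
\begin{equation}\label{eq-fisher}
\la D^2\Lambda(x)\xi,\xi\ra=\sum_{i=1}^d\frac{\xi_i^2}{p_i}+\frac{(\xi_1+\dots+\xi_d)^2}{p_n}\geq|\xi|^2 .
\end{equation}

The \emph{superprediction set} $\spr(\ell)$ is the closure of $\ell(\interior(\Delta^n))+\R^n_{\geq0}$. The loss is \emph{$\eta$-mixable} if the image of $\spr(\ell)$ under $E_\eta(z)=(e^{-\eta z_1},\dots,e^{-\eta z_n})$ is convex. The supremum of such $\eta$ is the \emph{mixability constant} $\eta^*_\ell$.

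Write $G\preceq F$ if $F-G$ is convex. For smooth losses this says that the first superprediction set is a summand of the second, and so slides freely inside it~\cite[Section~4]{CPW23}. The next lemma is due to~\cite{vERW12} for smooth losses. We need it without smoothness, so a proof is included in Appendix~\ref{appendix}.

\begin{lemma}\label{lemma-mix}
A proper loss with potential $F$ is $\eta$-mixable if and only if $\eta F\preceq\Lambda$.
\end{lemma}

The fair $1$-mixable proper losses thus form the complete metric space
\[
\M=\{F\in C(\overline\Omega)\,:\,F\text{ is fair and }0\preceq F\preceq\Lambda\}.
\]
A property holds for a \emph{typical} element of a complete metric space if it holds on a countable intersection of dense open sets. By Baire's theorem such an intersection is dense.

\begin{definition}
A convex function $F$ on an open convex set is \emph{indecomposable} if it is not affine and every $G$ with $0\preceq G\preceq F$ is a multiple of $F$ plus an affine function. A proper loss is \emph{indecomposable} if its potential is indecomposable on $\Omega$.
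\end{definition}

So if an indecomposable mixable loss $\ell$ is a sum of two proper losses, each of them is a multiple of $\ell$ plus a constant vector.

\begin{definition}
A \emph{weight system} consists of a $\sigma$-finite measure space $(\Theta,\mu)$ and potentials $G_\theta$ of fair proper losses, with $G_\theta(x)$ measurable in $\theta$, such that $\int G_\theta\,d\mu=\Lambda$. A measurable function $w\geq0$ is a \emph{weight} of $F$ if
\[
F=F_w:=\int w(\theta)\,G_\theta\,d\mu(\theta).
\]
For a fair potential $F$ and $\veps\geq0$ we set
\[
W(F,\veps)=\inf\big\{\|w\|_{L^\infty(\mu)}\,:\,w\geq0,\ \|F_w-F\|\leq\veps\big\}.
\]
\end{definition}

We have absorbed the weight of the log loss into $\mu$, so $w$ stands for the quotient $w_\ell/w_{\log}$. The elementary losses need not be smooth or mixable. Every weight system gives a sufficient test of mixability: if $w\leq1/\eta$, then $\Lambda-\eta F_w=F_{1-\eta w}$ is convex, and $F_w$ is $\eta$-mixable. Hence $1/W(F,\veps)$ is the best mixability constant that the system can certify for any loss within $\veps$ of $F$.

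Finally, put $I(G)=\frac1n\sum_jG(v_j)-G(u)$, so that $I(\Lambda)=\ln n$. For every $x\in\overline\Omega$ we can write $u=\frac1nx+(1-\frac1n)x'$ with $x'\in\overline\Omega$. Since a fair convex function is non-positive, this gives
\begin{equation}\label{eq-norm}
\|G\|\leq n\,I(G)\qquad\text{for every fair potential }G.
\end{equation}

\subsection{Relation to previous works}

\begin{itemize}
\item {\bf Binary weights.} The weight representation goes back to~\cite{SAM66,Sch89}; see also~\cite{BSS05,RW10}. It is used to compare forecasts in~\cite{EGJK16}. The formula for the mixability constant is from~\cite{vERW12}, and~\cite{CPW23} derives it from a comparison of curvatures.
\item {\bf Extremal convex functions.} Johansen~\cite{Joh74} and Bronshtein~\cite{Bro78} showed that indecomposable functions are dense among the convex functions of two or more variables. Williamson, Vernet and Reid~\cite{WVR16} concluded that the simple binary representation does not extend to all multi-class proper losses. Kleinberg, Paes Leme, Schneider and Teng~\cite{KPST23} showed that, for four or more classes, no finite-parameter family generates all proper losses. These are the closest earlier results, but they concern the whole cone of proper losses. The classical indecomposable examples are piecewise affine, hence not mixable, and their density does not tell us how many pieces are needed for losses curved like the log loss.
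\item {\bf Convex bodies.} Simplicial polytopes of dimension at least three are indecomposable~\cite{She63}, and therefore so is a typical convex body~\cite[Section~3.2]{Sch14}. We borrow from that argument the use of Baire category and of similar triangles. Polytopes are not summands of a ball, so the approximation step has to be different. B\'ar\'any and Schneider~\cite{BS15} studied the curvatures of typical bodies of constant width. That a smooth curved patch makes a body decomposable goes back to Sallee~\cite{Sal72}.
\end{itemize}

\section{Summands and Weights for Binary Classification}\label{sec-binary}

We state the known binary facts in our notation. Here $\Omega=(0,1)$, and the cost-weighted losses give the weight system
\[
G_\theta(x)=-\min\{x(1-\theta),\,\theta(1-x)\},\qquad d\mu(\theta)=\frac{d\theta}{\theta(1-\theta)},\qquad 0<\theta<1.
\]

\begin{lemma}\label{lemma-binary}
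Let $n=2$, and let $\ell$ be a non-zero fair mixable proper loss with potential $F$. Then $W(F,0)=1/\eta^*_\ell$ in this system, and $\ell$ is decomposable.
\end{lemma}

\begin{proof}
By Lemma~\ref{lemma-mix}, $F''$ is a locally bounded function. Since $G_\theta$ is the Green function of $d^2/dx^2$ on $[0,1]$, the unique weight of $F$ is $w=F''/\Lambda''$. Moreover, $\eta F\preceq\Lambda$ means that $w\leq1/\eta$ almost everywhere. To decompose $\ell$, split $\{w>0\}$ into two sets of positive measure and restrict $w$ to each of them.
\end{proof}

\section{Indecomposable Losses for Multi-Class Classification}\label{sec-indec}

From now on $n\geq3$, that is, $d\geq2$. Our plan is to force the increment of $\nabla G$ between two given points to be almost parallel to that of $\nabla F$, for every summand $G$ of $F$. We do this by making the loss surface very curved across one curve. Mixability is a lower bound on curvature, so it leaves room for such a change.

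\subsection{A criterion for indecomposability}

With Section~\ref{sec-convex} in mind, we work on any open convex set $U\subset\R^d$. Fix $H\in C^\infty(U)$ with $D^2H>0$. Let $\mathcal C(H)$ be the set of functions $F$ on $U$ with $0\preceq F\preceq H$, with the topology of locally uniform convergence. Its elements have locally Lipschitz gradients by (A1). For $a,b\in U$ define the \emph{defect}
\[
\defect_{a,b}(F)=\sup_{0\preceq G\preceq F}\big|(\nabla G(b)-\nabla G(a))\wedge(\nabla F(b)-\nabla F(a))\big|,
\]
where $|\xi\wedge\xi'|$ is the area of the parallelogram spanned by $\xi$ and $\xi'$.

Let $Z_1\subset Z_2\subset\cdots$ be compact convex sets with union $U$. We denote by $\mathcal O$ the countable family consisting of the sets
\begin{gather}
\{F\in\mathcal C(H):\defect_{a,b}(F)<1/k\},\label{eq-O1}\\
\big\{F\in\mathcal C(H):F(x)+F(x')>2F(\tfrac{x+x'}2)\text{ if }x,x'\in Z_k,\ |x-x'|\geq\tfrac1k\big\},\label{eq-O2}
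\end{gather}
where $k\in\mathbb N$ and $a\neq b$ are rational points of $U$.

\begin{lemma}\label{lemma-criterion}
Every member of $\mathcal O$ is open in $\mathcal C(H)$. A function that belongs to all of them is strictly convex and indecomposable.
\end{lemma}

\begin{proof}
The sets~\eqref{eq-O2} are open by compactness. For~\eqref{eq-O1}, let $F_j\to F$, and choose $G_j$ attaining $\defect_{a,b}(F_j)$ up to $1/j$. We may subtract affine functions so that $G_j(a)=0$ and $\nabla G_j(a)=0$. Then
\[
0\leq G_j(x)\leq H(x)-H(a)-\la\nabla H(a),x-a\ra .
\]
By (A2), every subsequence has a further subsequence converging to some $G$ with $0\preceq G\preceq F$, and the gradients of $G_j$ and $F_j$ converge along it. Hence $\limsup_j\defect_{a,b}(F_j)\leq\defect_{a,b}(F)$, and the sets~\eqref{eq-O1} are open.

Now let $F$ belong to all members of $\mathcal O$. It is strictly convex by~\eqref{eq-O2}, so $\nabla F$ is injective. The set $Y=\nabla F(U)$ is not contained in a line, since otherwise $F$ would be affine in a direction orthogonal to that line. Let $0\preceq G\preceq F$, and put $S=\nabla G\circ(\nabla F)^{-1}$ on $Y$. By~\eqref{eq-O1} and the continuity of the gradients, for all distinct $y,y'\in Y$ there is a scalar $c(y,y')$ with
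\[
S(y)-S(y')=c(y,y')\,(y-y').
\]
Adding these identities around a non-degenerate triangle shows that its three sides have the same scalar. Fix $y_0\in Y$. Then $c(y,y_0)=c(y',y_0)$ whenever $y_0,y,y'$ are not collinear. If they are collinear, we reach the same conclusion by passing through a point of $Y$ off their line. Thus $S(y)=S(y_0)+c\,(y-y_0)$ for a constant $c$, which says that $G-cF$ is affine.
\end{proof}

\subsection{Adding curvature across a curve}

Call $F\in C^\infty(U)$ \emph{regular} if $\nabla F(U)$ is convex and, for some $\tau>0$,
\begin{equation}\label{eq-regular}
\tau D^2H\leq D^2F\leq(1-\tau)D^2H\quad\text{on }U.
\end{equation}
Regular functions belong to all the sets~\eqref{eq-O2}. The next lemma moves them into the sets~\eqref{eq-O1}.

\begin{lemma}\label{lemma-perturb}
Let $F$ be regular, let $a\neq b$ be points of $U$, and let $\gamma>0$. For all small $s>0$ there are regular functions $F_s$ such that
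\begin{enumerate}[(i)]
\item $F_s=F$ outside a compact subset of $U$ that does not depend on $s$;
\item $F_s\to F$ and $\nabla F_s\to\nabla F$ uniformly as $s\to0$;
\item $F_s$ satisfies~\eqref{eq-regular} with a constant $\tau'>0$ that does not depend on $s$;
\item $\defect_{a,b}(F_s)<\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Psi$ be the Legendre transform of $F$ on the open convex set $Y=\nabla F(U)$. It is smooth, with $\nabla\Psi=(\nabla F)^{-1}$. Put $y_0=\nabla F(a)$ and $e=\nabla F(b)-y_0\neq0$, and let $\Pi$ be the orthogonal projection onto $e^\perp$. Choose $\kappa$ so large that
\begin{equation}\label{eq-kappa}
|e|\,\la e,b-a\ra^{1/2}\kappa^{-1/2}<\gamma .
\end{equation}
Take $\chi\in C_c^\infty(Y)$ with values in $[0,1]$ and equal to $1$ near the segment $[y_0,y_0+e]$. Define
\[
r_s(y)=s\sqrt{s^2+|\Pi(y-y_0)|^2},\qquad \Psi_s=\Psi+\kappa\chi r_s .
\]
We have $0\leq D^2r_s\leq\Pi$ and $|\nabla r_s|\leq s$ everywhere, and $r_s=O(s)$ on $\supp\chi$. On the segment, $\nabla r_s=0$ and $D^2r_s=\Pi$. Therefore $\Psi_s-\Psi$ and its gradient are $O(s)$, and $D^2\Psi_s=D^2\Psi+\kappa\chi D^2r_s+O(s)$, with the error supported in $\supp\chi$. It follows that, for a constant $C\geq1$ independent of $s$,
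\begin{equation}\label{eq-dualbounds}
(1-Cs)D^2\Psi\leq D^2\Psi_s\leq C\,D^2\Psi\quad\text{on }Y.
\end{equation}

For small $s$, the map $\nabla\Psi_s$ is thus an injective local diffeomorphism from $Y$ into $U$. It agrees with $\nabla\Psi$ outside a compact set, so it is a proper map. Its image is then both open and closed in $U$, and hence equals $U$. Let $F_s$ be the Legendre transform of $\Psi_s$. It is smooth on $U$, satisfies $\nabla F_s(U)=Y$ and $\sup|F_s-F|=O(s)$, and equals $F$ outside the compact set $Z=\nabla\Psi(\supp\chi)$.

For $x\in Z$, the point $x'=\nabla\Psi(\nabla F_s(x))$ lies in $Z$, and $|x-x'|=O(s)$. We have $\nabla F_s(x)=\nabla F(x')$, and inverting~\eqref{eq-dualbounds} gives
\[
C^{-1}D^2F(x')\leq D^2F_s(x)\leq(1-Cs)^{-1}D^2F(x').
\]
Since $\nabla F$ and $D^2H$ are uniformly continuous on $Z$, we obtain (i), (ii) and (iii), with $\tau'=\tau/(2C)$.

To prove (iv), consider the curve
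\[
x(t)=\nabla\Psi_s(y_0+te)=\nabla\Psi(y_0+te),\qquad 0\leq t\leq1 .
\]
It joins $a$ to $b$, and $\nabla F_s(b)-\nabla F_s(a)=e$. Put
\[
A(t)=D^2F_s(x(t))=\big(D^2\Psi(y_0+te)+\kappa\Pi\big)^{-1},
\]
so that $A\dot x=e$. Let $\nu\perp e$ be a unit vector. Since $A^{-1}\geq\kappa\,\nu\nu^{T}$, we have $\la A\nu,\nu\ra=\la A^{-1}A\nu,A\nu\ra\geq\kappa\la A\nu,\nu\ra^2$, and so $\la A\nu,\nu\ra\leq1/\kappa$.

Let $0\preceq G\preceq F_s$. If $G$ is smooth, the Cauchy--Schwarz inequality for the form $D^2G(x(t))\leq A(t)$ gives
\begin{align*}
|\la\nabla G(b)-\nabla G(a),\nu\ra|
&\leq\int_0^1\la A\nu,\nu\ra^{1/2}\la A\dot x,\dot x\ra^{1/2}\,dt\\
&\leq\kappa^{-1/2}\Big(\int_0^1\la e,\dot x\ra\,dt\Big)^{1/2}
=\kappa^{-1/2}\la e,b-a\ra^{1/2}.
\end{align*}
For general $G$, the first inequality follows by mollifying $G$ and $F_s$ with the same kernel near the curve and passing to the limit. Together with~\eqref{eq-kappa}, this proves (iv).
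\end{proof}

\subsection{Splitting the log loss}

We now take $U=\Omega$ and $H=\Lambda$.

\begin{lemma}\label{lemma-dense}
If $F\in\M$ is smooth on $\Omega$ and satisfies~\eqref{eq-regular}, then $\nabla F(\Omega)=\R^d$. In particular $F$ and $\Lambda-F$ are both regular. Such functions are dense in $\M$.
\end{lemma}

\begin{proof}
For $y\in\R^d$, the function $F-\la y,\cdot\ra$ is the sum of $\tau\Lambda$ and a continuous convex function. Its slope at a boundary point, in the direction of $u$, is therefore $-\infty$. So its minimum over $\overline\Omega$ is attained in $\Omega$, at a point where $\nabla F=y$.

For density, let $F\in\M$, $0<s<1$ and $z\in\Omega$. Each probability at the point $(1-s)x+sz$ is at least $1-s$ times the corresponding probability at $x$. So~\eqref{eq-fisher} shows that, as functions of $x$,
\[
0\preceq F((1-s)x+sz)\preceq\Lambda((1-s)x+sz)\preceq\Lambda(x).
\]
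Average $F((1-s)x+sz)$ over $z$ against a probability density in $C_c^\infty(\Omega)$, and subtract the affine function with the same values at the vertices. The result $\widetilde F$ lies in $\M$, is smooth on $\Omega$, and tends to $F$ uniformly as $s\to0$. Finally, $(1-2\tau)\widetilde F+\tau\Lambda$ satisfies~\eqref{eq-regular}.
\end{proof}

\begin{thm}\label{thm-indec}
Let $n\geq3$.
\begin{enumerate}[(a)]
\item For a typical fair $1$-mixable proper loss $\ell$, both $\ell$ and $\ell_{\log}-\ell$ are strictly proper, $1$-mixable and indecomposable.
\item For a dense set of such $\ell$, both loss surfaces are moreover hypersurfaces of class $C^{1,\alpha}$ for every $\alpha<1$.
\item A strictly proper mixable loss whose loss surface is of class $C^{1,1}$ near one point is decomposable.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Let $O_1,O_2,\dots$ enumerate the sets $\{F\in\M:F\in O\}$ and $\{F\in\M:\Lambda-F\in O\}$ for $O\in\mathcal O$. They are open by Lemma~\ref{lemma-criterion}. They are dense by Lemmas~\ref{lemma-perturb} and~\ref{lemma-dense}, because $F\mapsto\Lambda-F$ is an isometry of $\M$. If $F\in\bigcap_jO_j$, then Lemma~\ref{lemma-criterion} applies to both $F$ and $\Lambda-F$.

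(b) Let $F\in\M$ be regular, and let $F_s$ be given by Lemma~\ref{lemma-perturb}. By (iii) and~\eqref{eq-fisher}, the maps $\nabla F_s^*=(\nabla F_s)^{-1}$ are $1/\tau'$-Lipschitz on $\R^d$. Hence
\[
\sup|\nabla F_s^*-\nabla F^*|\leq\sup|\nabla F_s-\nabla F|/\tau'\longrightarrow0 .
\]
Uniform convergence with bounded Lipschitz constants implies convergence in $C^{0,\alpha}(\R^d)$ for every $\alpha<1$. The same reasoning applies to $\nabla(\Lambda-F_s)^*$.

Start with a regular $F_0\in\M$ and any closed ball $B_0$ of $\M$ around it. Applying Lemma~\ref{lemma-perturb} to $F_{j-1}$ or to $\Lambda-F_{j-1}$, choose inductively a regular $F_j\in O_j$ in the interior of $B_{j-1}$ such that both
\[
\nabla F_j^*-\nabla F_{j-1}^*\qquad\text{and}\qquad\nabla(\Lambda-F_j)^*-\nabla(\Lambda-F_{j-1})^*
\]
have norm at most $2^{-j}$ in $C^{0,j/(j+1)}(\R^d)$. Then choose a closed ball $B_j\subset O_j\cap B_{j-1}$ around $F_j$, of radius at most $2^{-j}$.

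The limit $F$ lies in $B_0$ and in every $O_j$. Also $F_j^*\to F^*$ uniformly, and the gradients converge in every $C^{0,\alpha}$ with $\alpha<1$. So $F^*$ is of class $C^{1,\alpha}$, and likewise $(\Lambda-F)^*$. By~\eqref{eq-savage}, the loss surface of $F$ is an invertible linear image of the graph of $F^*$ over the open set $(\nabla F^*)^{-1}(\Omega)$. The same holds for $\Lambda-F$.

(c) By properness, $p/|p|$ is normal to the loss surface at $\ell(p)$. If the normal is Lipschitz near one point, then~\eqref{eq-savage} gives $|x-x'|\leq C|\nabla F(x)-\nabla F(x')|$ on some ball in $\Omega$. As $\nabla F$ is locally Lipschitz, all eigenvalues of $D^2F$ are at least $1/C$ almost everywhere on this ball. Let $\phi\neq0$ be smooth, supported in a smaller ball, and small in $C^2$. Then both functions $F/2\pm\phi$ are convex. Since $F$ is strictly convex and $\phi$ vanishes on an open set, $F/2+\phi$ is not a multiple of $F$ plus an affine function.
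\end{proof}

\begin{coro}\label{coro-noweight}
Let $n\geq3$ and fix a weight system. A typical $F\in\M$ has no weight, bounded or not.
\end{coro}

\begin{proof}
Suppose that $F=F_w\in\M$ is indecomposable. For measurable $E\subset\Theta$, the function $\int_EwG_\theta\,d\mu$ is continuous by~\eqref{eq-norm}. It is fair and lies between $0$ and $F$ in the order $\preceq$, so it is a multiple of $F$. Thus
\[
\int_Ew(\theta)\big(G_\theta(x)F(u)-G_\theta(u)F(x)\big)\,d\mu(\theta)=0
\]
for all $E$ and $x$. Using rational $x$, we see that $G_\theta$ is a multiple of $F$ for almost every $\theta$ with $w(\theta)>0$. Hence $\{\theta:G_\theta\in(0,\infty)F\}$ has positive measure.

These sets are disjoint for different rays $(0,\infty)F$, and $\mu$ is $\sigma$-finite. So the indecomposable elements of $\M$ that have a weight lie on countably many rays. Each ray is nowhere dense in $\M$, since $\M$ is convex and not contained in a line. Now apply Theorem~\ref{thm-indec}(a).
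\end{proof}

\section{Weights for Multi-Class Classification}\label{sec-weights}

By Theorem~\ref{thm-indec}(c), indecomposable losses lie just outside the smooth class of~\cite{CPW23}. Weights might still work inside that class, or work approximately. To rule this out, fix $0<\delta<1$ and consider fair potentials that are $C^\infty$ on $\Omega$ and satisfy
\begin{equation}\label{eq-near}
(1-\delta)\Lambda\preceq F\preceq\Lambda .
\end{equation}
The corresponding losses have $1\leq\eta^*_\ell\leq(1-\delta)^{-1}$. At points with the same normal, the second fundamental form of the loss surface lies between $1$ and $(1-\delta)^{-1}$ times that of the log loss.

\subsection{An inequality for convex functions in the plane}

Let $\D\subset\R^2$ be the open unit disc, and let $\triangle$ denote the Laplacian in $\R^2$. For a convex function $f$ defined near $\overline\D$, let $\mathcal A(f)$ be the area of the set $\partial f(\D)$ of its subgradients. The second half of the next proof is the usual argument for Aleksandrov's maximum principle~\cite[Chapter~1]{Gut01}.

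\begin{lemma}\label{lemma-plane}
Suppose that $q\in C_c^\infty(\D)$ has a non-positive integral over every line. Then, for every convex $f$ defined near $\overline\D$,
\[
\int f\,\triangle q\leq2\,\|\triangle q\|_{L^1}\,\mathcal A(f)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $P_k$ be a regular $k$-gon inscribed in the unit circle. For large $k$ it contains a fixed neighbourhood of $\supp q$. Let $f_k$ be the largest convex function on $P_k$ that equals $f$ at the vertices. Then $f\leq f_k\leq\max_{\overline\D}f$.

The graph of $f_k$ is the lower convex hull of the lifted vertices. So $f_k$ is piecewise affine, and each of its creases is a whole diagonal of $P_k$. Across the $j$th crease the normal derivative jumps by a constant $c_j\geq0$. If $L_j$ is the line through that crease, Green's formula gives
\begin{equation}\label{eq-green}
\int f_k\,\triangle q=\sum_jc_j\int_{L_j}q\leq0 .
\end{equation}

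Fix $z\in\supp q$, put $t=f_k(z)-f(z)$, and let $a$ be an affine function supporting $f_k$ at $z$. Its slope is bounded independently of $k$ and $z$, and $a\leq f$ at the vertices. Hence $a\leq f+C/k$ on the unit circle, with $C$ independent of $k$ and $z$.

Suppose that $2|\xi|<t-C/k$. The function $f-a-\la\xi,\cdot-z\ra$ equals $-t$ at $z$ and exceeds $-t$ on the circle. It therefore has a minimum in $\D$, which means that $\nabla a+\xi\in\partial f(\D)$. Comparing areas, we get
\[
0\leq f_k-f\leq2\mathcal A(f)^{1/2}+C/k\quad\text{on }\supp q.
\]
Combine this with~\eqref{eq-green} and let $k\to\infty$.
\end{proof}

We apply the lemma to a circular wave, whose integrals over lines are small.

\begin{lemma}\label{lemma-wave}
There are absolute constants $c_0,C_0>0$ such that, for every large $M$, there exist $g,\phi,\rho\in C_c^\infty(\D)$ with
\begin{enumerate}[(i)]
\item $|g|\leq1$, $\|\phi\|_{C^2}\leq C_0$ and $\int g\,\triangle\phi\geq c_0$;
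\item $0\leq\rho\leq C_0M^{-1/2}$, and $|\int_Lg|\leq\int_L\rho$ for every line $L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a non-zero $\zeta\in C_c^\infty((\frac14,\frac12))$ with values in $[0,1]$. Put $g(z)=\zeta(|z|)\cos(M|z|)$ and $\phi=-M^{-2}g$. Then $\|\phi\|_{C^2}=O(1)$ and $\triangle\phi=g+O(1/M)$. Since $\int g^2\to\frac12\int\zeta(|z|)^2dz$ as $M\to\infty$, we get (i).

Parametrize a line by the arc length $s$ from its point nearest to the origin, so that $|z|=r(s)=\sqrt{r(0)^2+s^2}$. The part $|s|\leq M^{-1/2}$ contributes at most $2M^{-1/2}$ to $\int_Lg$. On each remaining half-line, the phase $Mr(s)$ has the monotone derivative $Ms/r(s)$, of modulus at least $2M^{1/2}$ where $r(s)\leq\frac12$. The variation of $\zeta(r(s))$ there is at most that of $\zeta$. One integration by parts now gives $|\int_Lg|\leq C_0M^{-1/2}$ for a suitable $C_0$.

Let $\rho=C_0M^{-1/2}\rho_0$, where $\rho_0\in C_c^\infty(\D)$ has values in $[0,1]$ and equals $1$ for $|z|\leq\frac34$. Every line meeting $\supp g$ has $\int_L\rho_0\geq1$, which proves (ii).
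\end{proof}

\subsection{Separating a smooth loss from a given one}

The next lemma gives a random linear test. It is always positive on a matching smooth loss, but almost never on a loss fixed in advance.

\begin{lemma}\label{lemma-test}
Let $n\geq3$ and $0<\delta<1$. There are $c_1,C_1,m_0>0$, depending only on $n$ and $\delta$, with the following property. Let $m\geq m_0$ be an integer and put $N=m^{n-1}$. For every $\omega\in\{-1,1\}^N$ there are a smooth fair potential $F^\omega$ satisfying~\eqref{eq-near} and a linear functional $T_\omega$ on $C(\overline\Omega)$, vanishing on affine functions, such that
\begin{enumerate}[(i)]
\item $T_\omega(F^\omega)\geq c_1$;
\item $|T_\omega(G)|\leq C_1m^2\|G\|$ for every $G\in C(\overline\Omega)$;
\item $\mathbb P(T_\omega(G)>0)\leq e^{-c_1N}$ for every convex $G\in C(\overline\Omega)$, where $\omega$ is uniformly distributed.
\end{enumerate}
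\end{lemma}

\begin{proof}
In this proof $C$ denotes constants that depend only on $n$. Write points of $\R^d$ as $(z,z')\in\R^2\times\R^{d-2}$. Fix a closed axis-parallel cube $Q\subset\Omega$ of side $2h_0$. Cut it into $N$ cubes of side $2h$, where $h=h_0/m$, and let $x_1,\dots,x_N$ be their centres.

Take $g,\phi,\rho$ from Lemma~\ref{lemma-wave}, with $M$ to be chosen. Fix $\psi\in C_c^\infty((-1,1)^{d-2})$ with $\psi(0)=1$, and put $\varphi(z,z')=\phi(z)\psi(z')$. If $d=2$, put $\varphi=\phi$. The operator norm of $D^2\varphi$ is bounded independently of $M$. So there is $\beta>0$, depending only on $n$ and $\delta$, such that $\beta D^2\varphi$ has norm at most $\delta/2$. Define
\[
F^\omega(x)=\Big(1-\frac\delta2\Big)\Lambda(x)+\beta h^2\sum_{i=1}^N\omega_i\,\varphi\Big(\frac{x-x_i}h\Big).
\]
The terms of the sum have disjoint supports, so~\eqref{eq-near} follows from~\eqref{eq-fisher}.

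For $G\in C(\overline\Omega)$, let $G_i(z)=h^{-2}G(x_i+h(z,0))$ and
\[
J_i(G)=\int G_i\,\triangle g,\qquad R_i(G)=\int G_i\,\triangle\rho .
\]
With $b=\beta c_0/(4\ln n)$, define
\[
T_\omega(G)=\frac1N\sum_{i=1}^N\big(\omega_iJ_i(G)-R_i(G)\big)-b\,I(G).
\]
This functional vanishes on affine functions.

{\bf Proof of (i) and (ii).} Integration by parts gives
\[
J_i(F^\omega)=\Big(1-\frac\delta2\Big)\int g\,\triangle\Lambda_i+\beta\omega_i\int g\,\triangle\phi .
\]
On $\D$, the function $\triangle\Lambda_i$ is bounded by $C$ and varies by at most $Ch$. Also $|\int g|\leq\int\rho\leq CM^{-1/2}$ by Lemma~\ref{lemma-wave}(ii) and Fubini's theorem. Hence
\[
\omega_iJ_i(F^\omega)\geq\beta c_0-C(M^{-1/2}+h).
\]
Since $F^\omega\preceq\Lambda$, we have $R_i(F^\omega)\leq\int\rho\,\triangle\Lambda_i\leq CM^{-1/2}$ and $I(F^\omega)\leq\ln n$. Altogether,
\[
T_\omega(F^\omega)\geq\tfrac34\beta c_0-C(M^{-1/2}+h).
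\]
Fix $M$ and $m_0$, depending only on $n$ and $\delta$, so that the right side is at least $\beta c_0/2$. This gives (i). With $M$ fixed, (ii) is immediate from the definition.

{\bf Proof of (iii).} We may subtract an affine function and assume that $G$ is fair. If $I(G)=0$, then $G=0$ by~\eqref{eq-norm} and there is nothing to prove. Assume $I(G)>0$.

Convexity gives $R_i(G)\geq0$. Let $t_i$ have the sign of $J_i(G)$ and modulus $\max\{|J_i(G)|-R_i(G),0\}$. Then $\omega_iJ_i(G)-R_i(G)\leq\omega_it_i$ for both values of $\omega_i$, so
\begin{equation}\label{eq-rademacher}
T_\omega(G)\leq\frac1N\sum_i\omega_it_i-b\,I(G).
\end{equation}
Lemma~\ref{lemma-plane}, applied to $q=g-\rho$ and to $q=-g-\rho$, gives $t_i^2\leq C_M\mathcal A(G_i)$, where $C_M$ depends only on $M$.

It remains to add up the areas. The centres $x_i$ lie in $m^{d-2}$ planes parallel to $\R^2\times\{0\}$. Let $f$ be the restriction of $G$ to one of them. For $x_i$ in that plane, $\mathcal A(G_i)$ is $h^{-2}$ times the area of $\partial f(x_i+h\D)$. The discs $x_i+h\D$ are disjoint, so by (A3) these sets of subgradients overlap only in null sets. Since $Q$ is at positive distance from $\partial\Omega$, they all lie in a disc of radius $C\|G\|\leq CnI(G)$. Consequently
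\[
\sum_{i=1}^N\mathcal A(G_i)\leq Cm^{d-2}h^{-2}I(G)^2\leq CN\,I(G)^2 .
\]
By~\eqref{eq-rademacher} and Hoeffding's inequality (A4),
\[
\mathbb P(T_\omega(G)>0)\leq\mathbb P\Big(\sum_i\omega_it_i>bN\,I(G)\Big)\leq\exp\Big(-\frac{b^2N}{2CC_M}\Big).\qedhere
\]
\end{proof}

\subsection{The size of approximate weights}

For $n=2$, Lemma~\ref{lemma-binary} gives $W(F,\veps)\leq1$ for all $F\in\M$ and all $\veps\geq0$. We can now state the multi-class counterpart.

\begin{thm}\label{thm-weights}
Let $n\geq3$.
\begin{enumerate}[(a)]
\item For every $0<\delta<1$ there are $c,\veps_0>0$, depending only on $n$ and $\delta$, with the following property. For every weight system and every $0<\veps<\veps_0$, some smooth fair potential $F$ satisfying~\eqref{eq-near} has
\[
W(F,\veps)\geq\exp\big(c\,\veps^{-(n-1)/2}\big).
\]
\item There are a weight system and a constant $C$, depending only on $n$, such that for all $F\in\M$ and $0<\veps\leq1$,
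\[
W(F,\veps)\leq\exp\big(C\veps^{-(n-1)/2}\big).
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Apply Lemma~\ref{lemma-test} with the largest integer $m$ such that $C_1m^2\veps\leq c_1/2$. For small $\veps$ we have $m\geq m_0$, and $N$ is of order $\veps^{-(n-1)/2}$. Put
\[
X_\omega=\int\max\{T_\omega(G_\theta),0\}\,d\mu(\theta).
\]
By~\eqref{eq-norm}, $\int\|G_\theta\|\,d\mu\leq nI(\Lambda)=n\ln n$. Parts (ii) and (iii) of the lemma therefore give
\[
\mathbb E X_\omega\leq C_1m^2e^{-c_1N}n\ln n .
\]
Fix $\omega$ with $X_\omega\leq\mathbb EX_\omega$. If $w\geq0$ is bounded and $\|F_w-F^\omega\|\leq\veps$, then (i), (ii) and Fubini's theorem give
\[
\frac{c_1}2\leq T_\omega(F_w)=\int w(\theta)\,T_\omega(G_\theta)\,d\mu(\theta)\leq\|w\|_{L^\infty(\mu)}X_\omega .
\]
Hence $W(F^\omega,\veps)\geq c_1e^{c_1N}/(2C_1m^2n\ln n)$, which is at least $e^{c_1N/2}$ for small $\veps$.

(b) For $F\in\M$ with loss $\ell$, let $K_F\subset[0,1]^n$ be the closure of $E_1(\spr(\ell))$. This set is convex. By fairness it contains the unit vectors, and hence the point $\mathbf 1/n=(\frac1n,\dots,\frac1n)$. On $\Omega$ we have
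\[
F(x)=\max_{z\in K_F}\sum_ip_i\ln z_i .
\]
Suppose that $K_F$ and $K_{F'}$ are at Hausdorff distance at most $r$. For $z\in K_F$ there is $z'\in K_{F'}$ with $z\leq z'+r\mathbf1$ coordinatewise, and $(z'+r\mathbf1)/(1+nr)\in K_{F'}$ by convexity. So $F\leq F'+\ln(1+nr)$, and by symmetry $\|F-F'\|\leq nr$.

By Bronshtein's theorem (A5), for each $j\geq1$ the space $\M$ has a $2^{-j}$-net $\mathcal N_j\subset\M$ with $\ln|\mathcal N_j|\leq C2^{j(n-1)/2}$. At the cost of doubling its size, we make $\mathcal N_j$ invariant under $F\mapsto\Lambda-F$. Its average is then $\Lambda/2$.

Let $\Theta$ be the disjoint union of these nets, and give each point of $\mathcal N_j$ the mass $2^{1-j}/|\mathcal N_j|$. This is a weight system, because $\sum_j2^{-j}\Lambda=\Lambda$. Each element of $\mathcal N_j$ has a weight bounded by $2^{j-1}|\mathcal N_j|$. Take the least $j\geq1$ with $2^{-j}\leq\veps$.
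\end{proof}

For finitely many elementary losses, no bound on the weights is needed. We also state the result in terms of prediction. Given a random outcome $Y$ and a feature $X$, the \emph{risk of $X$} under a proper loss is $\mathbb E\,\condL(\mathbb P(Y=\cdot\mid X))$. It is the infimum of the expected losses of forecasts based on $X$.

\begin{coro}\label{coro-list}
Let $n\geq3$ and $0<\delta<1$. There are $c,\veps_0>0$ such that the following holds for $0<\veps<\veps_0$. For every list of at most $\exp(c\,\veps^{-(n-1)/2})$ proper losses, there is a smooth fair proper loss $\ell$, with potential satisfying~\eqref{eq-near}, such that:
\begin{enumerate}[(a)]
\item no non-negative combination of the listed losses, plus a constant vector, has Bayes risk uniformly within $\veps$ of that of $\ell$;
\item there are two features $X,X'$ of the same outcome such that the risk of $X$ is at most that of $X'$ under every listed loss, but exceeds it by at least $\veps$ under $\ell$.
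\end{enumerate}
\end{coro}

\begin{proof}
Choose $m$ as in the proof of Theorem~\ref{thm-weights}(a), and $c$ so small that the list has fewer than $e^{c_1N}$ members. By a union bound, some $\omega$ has $T_\omega(G)\leq0$ for all listed potentials $G$. Let $\ell$ have potential $F^\omega$. Since $T_\omega\geq c_1/2$ within distance $\veps$ of $F^\omega$, we get (a).

The functional $T_\omega$ is a signed measure that vanishes on affine functions. So $T_\omega=a(P'-P)$, where $0<a\leq C_1m^2$ and $P,P'$ are probability measures on $\Delta^n$ with the same mean. Draw $X$ from $P$, and then $Y$ from the distribution $X$. The same construction with $P'$ gives the same law of $Y$, so we can couple the two to obtain $(X,X',Y)$. Under a loss with potential $G$, the risk of $X$ minus that of $X'$ equals $T_\omega(G)/a$. This is non-positive on the list, and at least $c_1/(C_1m^2)\geq\veps$ for $\ell$.
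\end{proof}

\begin{remark}
Let $\mathcal G$ be a family of fair potentials, normalized by $I(G)=1$. Suppose that its non-negative combinations approximate every smooth fair $F$ satisfying~\eqref{eq-near}. The coefficients of a combination within $\veps/2$ of $F$ sum to at most $1+\ln n$. So Corollary~\ref{coro-list}(a) shows that an $\veps/(2+2\ln n)$-net of $\mathcal G$ has more than $\exp(c\,\veps^{-(n-1)/2})$ elements. In particular, already for three classes, $\mathcal G$ cannot be a H\"older image of a bounded subset of a Euclidean space (compare~\cite{KPST23}).
\end{remark}

\section{Connections to convex geometry}\label{sec-convex}

Summands of $\spr(\ell_{\log})$ are analogous to summands of the Euclidean unit ball $B^n$, and the argument of Section~\ref{sec-indec} applies to both. A convex body $K$ is \emph{indecomposable} if each of its Minkowski summands is a translate of $cK$ for some $c\geq0$. Let $\mathcal W$ be the set of convex bodies in $\R^n$ of constant width $1$, that is, with $K+(-K)=B^n$. It is complete in the Hausdorff metric. We write $\sigma_K$ for the support function of $K$.

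\begin{thm}\label{thm-ball}
For $n\geq3$, a typical body in $\mathcal W$ is indecomposable. In particular, $B^n$ is the Minkowski sum of two indecomposable convex bodies.
\end{thm}

\begin{proof}
Take $U=\R^d$ and $H(x)=\sqrt{1+|x|^2}$. For $K\in\mathcal W$ put $F_K(x)=\sigma_K(x,1)$. Since $H-F_K=F_{-K}$, this defines a continuous map from $\mathcal W$ to $\mathcal C(H)$.

The bodies $K$ for which $F_K$ is regular are dense in $\mathcal W$. Indeed, averaging $\sigma_K$ over rotations, against a smooth density concentrated near the identity, makes it smooth away from the origin and preserves the width. Replacing $K$ by $(1-2\tau)K+\tau B^n$ then gives~\eqref{eq-regular}. The set $\nabla F_K(\R^d)$ is the interior of the domain of $F_K^*$ \cite[Theorem~26.5]{Roc70}, so it is convex.

Let $F_K$ be regular, take $F_s$ from Lemma~\ref{lemma-perturb}, and define
\[
\sigma(z,t)=\sigma_K(z,t)+t\,(F_s-F_K)(z/t),
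\]
where the last term is $0$ for $t=0$. That term is continuous, odd and positively homogeneous, and it vanishes near every non-zero point with $t=0$. Moreover $\sigma(x,1)=F_s(x)$ and $\sigma(-x,-1)=H(x)-F_s(x)$ are convex. So $\sigma$ is locally convex away from the origin, and hence convex by continuity. It is the support function of a body $K_s\in\mathcal W$ with $F_{K_s}=F_s$, and $K_s\to K$.

Thus $\{K\in\mathcal W:F_K\in O\}$ is open and dense for each $O\in\mathcal O$. By Lemma~\ref{lemma-criterion}, $F_K$ is strictly convex and indecomposable for typical $K$. By symmetry, for typical $K$ the same holds for the restrictions of $\sigma_K$ to all $2n$ hyperplanes on which one coordinate equals $\pm1$.

Let $L$ be a summand of such a $K$. On each open coordinate half-space, $\sigma_L$ is a multiple of $\sigma_K$ plus a linear function. Two half-spaces belonging to different coordinates overlap in an open set on which $\sigma_K$ is not linear. So all the multiples agree, and so do the linear functions. Hence $L$ is a translate of $cK$, and $c\geq0$ because $\sigma_L$ is convex.
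\end{proof}

\section{Conclusions}

\begin{itemize}
\item The description of mixable losses as summands of the log loss~\cite{CPW23} holds for every $n$. Its refinement by scalar weights holds only for $n=2$. For $n\geq3$, a typical summand cannot be split at all.
\item Smoothness restores decomposability exactly at $C^{1,1}$, but it does not restore the weight test. At accuracy $\veps$, the best weight system needs weights of size $\exp(\Theta(\veps^{-(n-1)/2}))$, even for losses curved almost like the log loss. The matrix comparisons of~\cite{vERW12,CPW23} therefore cannot be replaced by a comparison of mixing densities.
\item Our indecomposable losses are limits of an iteration, and we know no closed formula for one. We have also not determined the best dependence on $n$ and $\delta$ of the constants in Theorem~\ref{thm-weights}.
\end{itemize}

\begin{thebibliography}{vERW12}

\bibitem[Bro76]{Bro76}
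E.~M. Bronshtein.
\newblock $\varepsilon$-entropy of convex sets and functions.
\newblock {\em Siberian Math. J.}, 17:393--398, 1976.

\bibitem[Bro78]{Bro78}
E.~M. Bronshtein.
\newblock Extremal convex functions.
\newblock {\em Siberian Math. J.}, 19:6--12, 1978.

\bibitem[BS15]{BS15}
I.~B\'ar\'any and R.~Schneider.
\newblock Typical curvature behaviour of bodies of constant width.
\newblock {\em Adv. Math.}, 272:308--329, 2015.

\bibitem[BSS05]{BSS05}
A.~Buja, W.~Stuetzle, and Y.~Shen.
\newblock Loss functions for binary class probability estimation and classification: Structure and applications.
\newblock Technical report, University of Pennsylvania, 2005.

\bibitem[CPW23]{CPW23}
A.~J. Cabrera~Pacheco and R.~C. Williamson.
\newblock The geometry of mixability, 2023.
\newblock arXiv:2302.11905.

\bibitem[EGJK16]{EGJK16}
W.~Ehm, T.~Gneiting, A.~Jordan, and F.~Kr\"uger.
\newblock Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings.
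\newblock {\em J. R. Stat. Soc. Ser. B}, 78:505--562, 2016.

\bibitem[Gut01]{Gut01}
C.~E. Guti\'errez.
\newblock {\em The Monge--Amp\`ere equation}.
\newblock Birkh\"auser, 2001.

\bibitem[Joh74]{Joh74}
S.~Johansen.
\newblock The extremal convex functions.
\newblock {\em Math. Scand.}, 34:61--68, 1974.

\bibitem[KPST23]{KPST23}
R.~Kleinberg, R.~Paes~Leme, J.~Schneider, and Y.~Teng.
\newblock U-calibration: Forecasting for an unknown agent.
\newblock In {\em Conference on Learning Theory}, 2023.
\newblock arXiv:2307.00168.

\bibitem[Roc70]{Roc70}
R.~T. Rockafellar.
\newblock {\em Convex analysis}.
\newblock Princeton University Press, 1970.

\bibitem[RW10]{RW10}
M.~D. Reid and R.~C. Williamson.
\newblock Composite binary losses.
\newblock {\em J. Mach. Learn. Res.}, 11:2387--2422, 2010.

\bibitem[Sal72]{Sal72}
G.~T. Sallee.
\newblock Minkowski decomposition of convex sets.
\newblock {\em Israel J. Math.}, 12:266--276, 1972.

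\bibitem[SAM66]{SAM66}
E.~H. Shuford, A.~Albert, and H.~E. Massengill.
\newblock Admissible probability measurement procedures.
\newblock {\em Psychometrika}, 31:125--145, 1966.

\bibitem[Sch89]{Sch89}
M.~J. Schervish.
\newblock A general method for comparing probability assessors.
\newblock {\em Ann. Statist.}, 17:1856--1879, 1989.

\bibitem[Sch14]{Sch14}
R.~Schneider.
\newblock {\em Convex bodies: the Brunn--Minkowski theory}.
\newblock Cambridge University Press, expanded edition, 2014.

\bibitem[She63]{She63}
G.~C. Shephard.
\newblock Decomposable convex polyhedra.
\newblock {\em Mathematika}, 10:89--95, 1963.

\bibitem[vERW12]{vERW12}
T.~van Erven, M.~D. Reid, and R.~C. Williamson.
\newblock Mixability is Bayes risk curvature relative to log loss.
\newblock {\em J. Mach. Learn. Res.}, 13:1639--1663, 2012.

\bibitem[Vov98]{Vov98}
V.~Vovk.
\newblock A game of prediction with expert advice.
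\newblock {\em J. Comput. System Sci.}, 56:153--173, 1998.

\bibitem[Vov15]{Vov15}
V.~Vovk.
\newblock The fundamental nature of the log loss function.
\newblock In {\em Lecture Notes in Computer Science}, volume 9300, pages 307--318. Springer, 2015.

\bibitem[WVR16]{WVR16}
R.~C. Williamson, E.~Vernet, and M.~D. Reid.
\newblock Composite multiclass losses.
\newblock {\em J. Mach. Learn. Res.}, 17:Paper No. 223, 2016.

\end{thebibliography}

\appendix

\section{Convex Analysis}\label{appendix}

\subsection{Standard facts}

\begin{enumerate}
\item[(A1)] If $0\preceq F\preceq H$ on an open convex set and $H$ is smooth, then $F$ is differentiable with locally Lipschitz gradient. Indeed, the Hessians of its mollifications are locally uniformly bounded.
\item[(A2)] A pointwise bounded sequence of convex functions on an open convex set has a locally uniformly convergent subsequence. If the terms and the limit are differentiable, the gradients also converge locally uniformly \cite[Theorems~10.9 and~25.7]{Roc70}.
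\item[(A3)] The vectors that are subgradients of a convex function at two different points form a null set, since the conjugate is not differentiable at them \cite[Section~1.1]{Gut01}.
\item[(A4)] (Hoeffding's inequality.) If the $\omega_i$ are independent uniform signs, $\sum_it_i^2\leq V$ and $s>0$, then $\mathbb P(\sum_i\omega_it_i>s)\leq e^{-s^2/(2V)}$.
\item[(A5)] (Bronshtein~\cite{Bro76}.) For $n\geq2$ and $0<r\leq1$, the non-empty compact convex subsets of $[0,1]^n$ can be covered by $\exp(C_nr^{-(n-1)/2})$ balls of radius $r$ in the Hausdorff metric.
\end{enumerate}

\subsection{Mixability without smoothness}

\begin{proof}[Proof of Lemma~\ref{lemma-mix}]
By scaling we may take $\eta=1$. Below, $p$ and $q$ range over $\interior(\Delta^n)$. Both directions pass through the inequality
\begin{equation}\label{eq-central}
\sum_ip_i\,e^{\ell_i(p)-\ell_i(q)}\leq1\qquad\text{for all }p,q.
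\end{equation}

Suppose that $\ell$ is $1$-mixable. By properness, $E_1(\ell(p))$ maximizes $z\mapsto\sum_ip_i\ln z_i$ on the convex set $E_1(\spr(\ell))$. Differentiating in the direction of $E_1(\ell(q))$ gives~\eqref{eq-central}. Jensen's inequality with respect to $q$ turns this into
\begin{equation}\label{eq-residual}
\la\lambda(q)-\ell(q),q\ra\leq\la\lambda(p)-\ell(p),q\ra\qquad\text{for all }p,q.
\end{equation}
So $F-\Lambda$ is a minimum of affine functions, and $F\preceq\Lambda$.

Conversely, let $F\preceq\Lambda$. Then $F$ is differentiable by (A1), and~\eqref{eq-residual} holds because $\Lambda-F$ lies above its tangent planes. Let $Z$ be the sum in~\eqref{eq-central}, and put $r_i=p_ie^{\ell_i(p)-\ell_i(q)}/Z$. By~\eqref{eq-residual} and properness,
\[
\ln Z=\la\lambda(r)-\lambda(p)+\ell(p)-\ell(q),r\ra\leq\la\ell(r)-\ell(q),r\ra\leq0,
\]
which is~\eqref{eq-central}. Now define the closed sets
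\begin{align*}
S_1&=\Big\{z\in\R^n:\sum_ip_ie^{\ell_i(p)-z_i}\leq1\text{ for all }p\Big\},\\
S_2&=\{z\in\R^n:\la z,p\ra\geq\condL(p)\text{ for all }p\}.
\end{align*}
By~\eqref{eq-central} and Jensen's inequality, $\spr(\ell)\subset S_1\subset S_2\subset\R^n_{\geq0}$. The set $E_1(S_1)$ is an intersection of half-spaces. So it suffices to show that $S_2\subset\spr(\ell)$.

Let $z\in S_2$ and $t>0$, and let $z'$ minimize $\sum_ie^{t(z'_i-z_i)}$ over the convex set $S_2$. The minimum is at most $n$, so $z'_i\leq z_i+t^{-1}\ln n$ for all $i$. By first-order optimality, $z'$ also minimizes $\la\cdot,p\ra$ over $S_2$, where $p_i$ is proportional to $e^{t(z'_i-z_i)}$. As $\ell(p)\in S_2$, the function $\la z',\cdot\ra$ supports $\condL$ at $p$. Since $\condL$ is differentiable there, $z'=\ell(p)$. Letting $t\to\infty$ gives $z\in\spr(\ell)$.
\end{proof}

\end{document}
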